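# Relaxed Lagrangian duality with families chosen before the data: sparsity and a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Lagrangian dual of a convex program admits only multipliers supported on the members of a given family $\mathcal H$ of sets of indices. We ask how small $\mathcal H$ can be if it must serve every program with $n$ variables and $m$ constraints, up to discarding a fraction $\varepsilon$ of the constraints. With $O(\varepsilon^{-1}n\log n)$ multipliers per set, $6n^2m$ sets suffice. With $\beta\varepsilon^{-1}n\log n$ multipliers, $\beta<1$, at least $m\exp(n^{1-\beta-o(1)})$ sets are needed for large $m$. For linear programs the transition occurs at $n/\varepsilon$, without the logarithm. We deduce a reverse strong duality theorem for countable programs and a lower bound $e^{-O(d\log\log d)}$ for the constant in the first selection lemma in $\mathbb R^d$.

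## 1 Introduction

Dinh, Goberna, López and Volle [9, 10] attach to a convex program

$$(\mathrm P)\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,$$

and to a family $\mathcal H$ of non-empty finite subsets of $T$, the relaxed dual

$$(\mathrm D_{\mathcal H})\qquad \sup_{H\in\mathcal H,\ \mu\in\mathbb R^H_+}\ \inf_x\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\}.$$

They apply their reverse strong duality theorem [10, Theorem 3.1] to two kinds of families. Directed covering families require nothing of the map $t\mapsto f_t$, but they do not restrict the multipliers, since every finite set lies in one of their members. The family of singletons allows only one multiplier, but it is treated under concavity of $t\mapsto f_t(x)$. This suggests the question studied here: *can a small family of small sets, fixed before the data are known, serve all convex programs on $\mathbb R^n$?*

To measure size we work with $T=\{1,\dots,m\}$, that is, with the truncations $(\mathrm P_m)$ through which countable programs are handled in [10]. A zero gap for all data forces every set of $n$ indices to lie in a member of $\mathcal H$ (Example 2.1). We therefore allow a fraction $\varepsilon$ of the constraints to be discarded, and consider

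$$(\mathrm P_m^\varepsilon)\qquad \inf f(x)\quad\text{s.t.}\quad |\{t: f_t(x)>0\}|\le\varepsilon m .$$

We call $\mathcal H$ *universal* if

$$\inf(\mathrm P_m^\varepsilon)\le\sup(\mathrm D_{\mathcal H})\le\inf(\mathrm P_m)\tag{1.1}$$

for every feasible program whose subprograms have no duality gap.

For one given program, a single random set of $\lceil n/\varepsilon\rceil$ indices satisfies (1.1) with probability at least $1/2$. This follows from the optimal fractional Helly theorem of Kalai [18] and Eckhoff [12]. Related bounds underlie Clarkson's algorithms [6] and the scenario approach [5]. They do not distinguish linear from nonlinear constraints. Nor do they yield a small universal family by a union bound, because $m$ convex sets in $\mathbb R^d$ have $\exp(\Theta_d(m^d\log m))$ intersection patterns [3].

The closest work on sparse structures that serve all configurations is that of Fox, Gromov, Lafforgue, Naor and Pach [14], continued in [8]. In each fixed dimension they construct hypergraphs of bounded degree with the geometric overlap property. Universality amounts to an overlap property of the *transposed* hypergraph, with overlap at least $1-\varepsilon$, and our main concern is its dependence on the dimension.

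Section 3 shows that there are universal families with at most $6n^2m$ members, each of size $O(\varepsilon^{-1}n\log n)$. It also gives families of linear size that use only $n$ multipliers, a reverse strong duality theorem for countable programs, and the bound for the first selection lemma. Section 4 proves that the factor $\log n$ is necessary. Section 5 shows that it disappears for linear programs, whose threshold is $n/\varepsilon$. Thus choosing the family in advance costs a logarithmic factor in the number of multipliers, and this cost is due to nonlinearity.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon<1$, $[m]:=\{1,\dots,m\}$, and $\mathcal F(T)$ is the family of non-empty finite subsets of $T$. The *width* of a non-empty family $\mathcal H\subset\mathcal F(T)$ is the largest cardinality of its members. Logarithms are natural, $r_+:=\max\{r,0\}$, and $\kappa$ denotes absolute positive constants.

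We write $\|\cdot\|$ for the Euclidean norm, $\delta_B$ for the indicator function of $B$, and $\operatorname{co}$ and $\operatorname{cone}$ for convex and convex conical hulls, with $\operatorname{co}\emptyset=\emptyset$ and $\operatorname{cone}\emptyset=\{0\}$. For $x\in\mathbb R^{n-1}$ we put $\hat x:=(x,1)\in\mathbb R^n$. The simplex $\Delta:=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$ is regarded as a subset of its affine hull, which we identify with $\mathbb R^{n-1}$.

### 2.1 Universal families

In all our programs $f$ is a proper lower semicontinuous convex function on $\mathbb R^n$, and the $f_t$ are real-valued and convex. *Feasible* means that some point of $\operatorname{dom}f$ satisfies all the constraints. For $H\in\mathcal F(T)$, let $(\mathrm P_H)$ be the subprogram with constraints indexed by $H$, and let $(\mathrm D_H)$ be its Lagrangian dual.

A feasible program is *regular* if $\inf(\mathrm P_H)=\sup(\mathrm D_H)$ for every $H\in\mathcal F(T)$. This holds if the program is linear, if it has a Slater point in $\operatorname{dom}f$, or if $f$ is inf-compact [22, Theorems 28.2 and 30.4]. For a regular program,

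$$\sup(\mathrm D_{\mathcal H})=\sup_{H\in\mathcal H}\inf(\mathrm P_H).\tag{2.1}$$

**Definition 2.1.** A non-empty family $\mathcal H\subset\mathcal F([m])$ is *$(n,\varepsilon)$-universal* if (1.1) holds for every regular program $(\mathrm P_m)$ on $\mathbb R^n$. It is *linearly $(n,\varepsilon)$-universal* if (1.1) holds for every feasible linear program $(\mathrm P_m)$ on $\mathbb R^n$.

The second inequality in (1.1) is weak duality, so only the first is at issue.

### 2.2 A Helly-type reformulation

**Lemma 2.1.** *Let $(\mathrm P_m)$ be feasible and let $\alpha<\inf(\mathrm P_m)$ be real. There are convex sets $C_1,\dots,C_m\subset\mathbb R^{n-1}$ such that, for every $H\in\mathcal F([m])$,*

$$\bigcap_{t\in H}C_t\ne\emptyset\iff\{f(x)\le\alpha;\ f_t(x)\le0,\ t\in H\}\text{ is consistent}.$$

**Proof.** After a translation, $0$ is feasible. It does not belong to the closed convex set $K:=[f\le\alpha]$, so there is $a^*\neq0$ with $\langle a^*,x\rangle\ge1$ on $K$. The sets

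$$C_t:=\{x/\langle a^*,x\rangle:\ x\in K,\ f_t(x)\le0\}$$

are convex and lie in a hyperplane, and the implication $\Leftarrow$ is clear.

Let $y\in\bigcap_{t\in H}C_t$, and let $r$ be the least positive number with $ry\in K$. For each $t\in H$ there is $r_t\ge r$ with $f_t(r_ty)\le0$. Since $f_t(0)\le0$, convexity gives $f_t(ry)\le0$. Hence $ry$ solves the system. $\square$

**Definition 2.2.** An *obstruction* for $\mathcal H\subset\mathcal F([m])$ is a list of convex, possibly empty, sets $C_1,\dots,C_m\subset\mathbb R^{n-1}$ such that:

(a) $\bigcap_{t\in H}C_t\neq\emptyset$ for every $H\in\mathcal H$;

(b) every point of $\mathbb R^{n-1}$ lies outside $C_t$ for more than $\varepsilon m$ indices $t$.

**Proposition 2.1 (Characterization of universality).** *A non-empty family $\mathcal H\subset\mathcal F([m])$ is $(n,\varepsilon)$-universal if and only if it has no obstruction.*

**Proof.** Suppose that $\sup(\mathrm D_{\mathcal H})<\alpha<\inf(\mathrm P^\varepsilon_m)$ for a regular program. The sets of Lemma 2.1 satisfy (a) by (2.1), and they satisfy (b) because $\alpha<\inf(\mathrm P_m^\varepsilon)$.

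Conversely, given an obstruction, choose $x_H\in\bigcap_{t\in H}C_t$ for $H\in\mathcal H$, and put

$$K_t:=\operatorname{cone}\{\hat x_H: t\in H\in\mathcal H\},\qquad B:=\operatorname{co}\big(\{0\}\cup\{\hat x_H:H\in\mathcal H\}\big).$$

Take $f(x):=-x_n+\delta_B(x)$ and $f_t:=\operatorname{dist}(\cdot,K_t)$. The origin is feasible and $f$ is inf-compact, so the program is regular. Moreover $\sup(\mathrm D_{\mathcal H})=\min f=-1$.

A point where $f=-1$ has the form $\hat y$, and $\hat y\in K_t$ implies $y\in C_t$. By (b), no such point is feasible for $(\mathrm P_m^\varepsilon)$. The feasible set of that problem is closed and $B$ is compact, so $\inf(\mathrm P^\varepsilon_m)>-1$. $\square$

**Example 2.1.** If $\varepsilon<1/m$, universality means a zero gap for all regular programs. Suppose that $n$ distinct indices $t_1,\dots,t_n$ lie together in no member of $\mathcal H$. Then $C_{t_i}:=\{x\in\Delta:x_i=0\}$, with $C_t:=\Delta$ for the other indices, is an obstruction. So a universal family of width $k\ge n$ has at least $\binom mn/\binom kn$ members.

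For arbitrary $\varepsilon$, take $C_t:=\emptyset$ if $t$ lies in no member and $C_t:=\Delta$ otherwise. This shows that a universal family of width at most $k$ satisfies

$$k|\mathcal H|\ge(1-\varepsilon)m.\tag{2.2}$$

### 2.3 Three known results

**Lemma 2.2 (Centerpoint theorem, [21, Section 1.4]).** *For $x_1,\dots,x_M\in\mathbb R^{n-1}$, repetitions allowed, there is a point $z$ such that every closed half-space containing $z$ contains $x_j$ for at least $M/n$ indices $j$.*

**Lemma 2.3 (Forster [13]).** *Let $v_1,\dots,v_s\in\mathbb R^n$, $s\ge n$, and assume that any $n$ of them are linearly independent. There is an invertible matrix $R$ such that the vectors $u_t:=Rv_t/\|Rv_t\|$ satisfy $\frac ns\sum_tu_tu_t^{\top}=I$.*

The next lemma is the usual symmetrization inequality followed by the one-sided contraction principle; see the proof of [19, Theorem 4.12], or [2, Section 11.3].

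**Lemma 2.4.** *Let $\xi_1,\dots,\xi_k$ be independent random vectors in $\mathbb R^n$ with finitely many values, and let $\sigma_1,\dots,\sigma_k$ be uniform random signs, independent of each other and of the $\xi_i$. Let $Y\subset\mathbb R^n$ be bounded with $0\in Y$. If $g:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $g(0)=0$, and $G:\mathbb R_+\to\mathbb R$ is convex and non-decreasing, then*

$$\mathbb E\,G\Big(\sup_{y\in Y}\sum_{i}\big[\mathbb Eg(\langle\xi_i,y\rangle)-g(\langle\xi_i,y\rangle)\big]\Big)\le\mathbb E\,G\Big(2\sup_{y\in Y}\sum_i\sigma_i\langle\xi_i,y\rangle\Big).$$

## 3 Sparse universal families

Obstructions are too numerous to be excluded one at a time. We first reduce them to systems of vectors, which can be rounded and then counted.

**Definition 3.1.** A *frame of size $s$* is a pair $(A,u)$, where $A\subset[m]$, $|A|=s$, and $u=(u_t)_{t\in A}$ consists of unit vectors of $\mathbb R^n$ with

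$$\frac ns\sum_{t\in A}u_tu_t^\top=I.\tag{3.1}$$

Put $\bar u:=\frac1s\sum_{t\in A}u_t$. A set $H\subset[m]$ *captures* the frame if $\bar u\in\operatorname{cone}\{u_t:t\in H\cap A\}$.

**Lemma 3.1.** *Let $s:=\lceil\varepsilon m\rceil\ge n$ and $H_1,\dots,H_M\in\mathcal F([m])$. Assume that, for each frame of size $s$, fewer than $M/n$ terms of this list fail to capture it. Then $\{H_1,\dots,H_M\}$ is $(n,\varepsilon)$-universal.*

**Proof.** Suppose that $(C_t)$ is an obstruction. Choose $x_j\in\bigcap_{t\in H_j}C_t$, and let $z$ be given by Lemma 2.2. By (b), there is a set $A$ of $s$ indices with $z\notin C_t$ for $t\in A$.

For $t\in A$, the point $z$ is outside the polytope $\operatorname{co}\{x_j:t\in H_j\}\subset C_t$. So there is $v_t\in\mathbb R^n$ with

$$\langle v_t,\hat z\rangle>0,\qquad \langle v_t,\hat x_j\rangle<0\ \text{ whenever } t\in H_j .\tag{3.2}$$

These conditions are open, so we may assume that any $n$ of the $v_t$ are linearly independent. Lemma 2.3 gives a matrix $R$ and a frame $(A,u)$.

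The vector $v:=R^{-1}\bar u$ is a combination of the $v_t$ with positive coefficients, so $\langle v,\hat z\rangle>0$. If $H_j$ captures the frame, then $v\in\operatorname{cone}\{v_t:t\in H_j\cap A\}$, and (3.2) gives $\langle v,\hat x_j\rangle\le0$. Hence the set $\{x:\langle v,\hat x\rangle\ge\langle v,\hat z\rangle\}$ contains $x_j$ for fewer than $M/n$ indices. This set is a closed half-space containing $z$, or the whole space, which contradicts the choice of $z$. Proposition 2.1 completes the proof. $\square$

The next proof adapts Talagrand's method for embedding subspaces of $L_1$ [23], in the row-sampling form of Cohen and Peng [7]. Mai, Musco and Rao [20] applied that method to positive parts of linear functions.

**Lemma 3.2.** *Let $(A,u)$ be a frame of size $s$, and let $H:=\{t_1,\dots,t_k\}$, where the $t_i$ are independent and uniform in $[m]$. Assume that*

$$L:=\frac{ks}{mn}\ge2048\log n .$$

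*Then, with probability at least $1-n^{-7}$, the set $H$ captures every frame $(A,u')$ with $\max_{t\in A}\|u'_t-u_t\|\le1/(8n)$.*

**Proof.** Put $u_t:=0$ for $t\notin A$, and let $N(y):=\frac1s\sum_{t\in A}|\langle u_t,y\rangle|$. By (3.1), $\|y\|^2=\frac ns\sum_{t\in A}\langle u_t,y\rangle^2\le n\|y\|N(y)$. Hence

$$\|y\|\le nN(y).\tag{3.3}$$

Let $Y:=[N\le1]$, $g(r):=(r-\frac18)_+$, and

$$Z:=\sup_{y\in Y}\Big\{\frac1s\sum_{t\in A}g(\langle u_t,y\rangle)-\frac1{nL}\sum_{i=1}^kg(\langle u_{t_i},y\rangle)\Big\}.$$

The first term in braces is the expectation of the second.

We first show that $Z\ge5/16$ if $H$ fails to capture some $(A,u')$ as in the statement. In that case Farkas' lemma gives $y$ with $\langle\bar u',y\rangle>0$ and $\langle u'_t,y\rangle\le0$ for $t\in H\cap A$. Normalize it by $N(y)=1$, so that $\|y\|\le n$. Then $\langle u_{t_i},y\rangle\le1/8$ for all $i$, and the second term in braces vanishes. Also $\langle\bar u,y\rangle\ge-1/8$. Since $g(r)\ge\frac12(|r|+r)-\frac18$, the first term is at least $\frac12(1-\frac18)-\frac18=\frac5{16}$.

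It remains to bound $\mathbb P(Z\ge5/16)$. Put $w:=\frac2{nL}\sum_i\sigma_iu_{t_i}$, with independent random signs $\sigma_i$. Lemma 2.4, applied with $G(r)=(\frac r{nL}-\frac14)_+$, gives

$$\mathbb E\big(Z-\tfrac14\big)_+\le\mathbb E\Big(\sup_{y\in Y}\langle w,y\rangle-\tfrac14\Big)_+.\tag{3.4}$$

For $t\in A$ let $W_t:=n\langle w,u_t\rangle=\frac2L\sum_i\sigma_i\langle u_{t_i},u_t\rangle$. If $y\in Y$, then $|\langle u_t,y\rangle|\le n$ by (3.3), and (3.1) yields

$$\langle w,y\rangle=\frac1s\sum_{t\in A}W_t\langle u_t,y\rangle\le\frac14+\frac ns\sum_{t\in A}\big(|W_t|-\tfrac14\big)_+.\tag{3.5}$$

Fix $t\in A$. By (3.1), $\mathbb E\langle u_{t_1},u_t\rangle^2=s/(mn)=L/k$. Take $\theta:=L/32$. Since $\cosh r\le1+r^2$ for $|r|\le1$,

$$\mathbb Ee^{\pm\theta W_t}=\Big(\mathbb E\cosh\frac{\langle u_{t_1},u_t\rangle}{16}\Big)^k\le\Big(1+\frac L{256k}\Big)^k\le e^{L/256}.$$

From $r_+\le e^{\theta r}/\theta$ we obtain

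$$\mathbb E\big(|W_t|-\tfrac14\big)_+\le\frac2\theta\,e^{-\theta/4+L/256}=\frac{64}L\,e^{-L/256}.$$

Combining this with (3.4), (3.5) and Markov's inequality,

$$\mathbb P\big(Z\ge\tfrac5{16}\big)\le16\,\mathbb E\big(Z-\tfrac14\big)_+\le\frac{1024\,n}L\,e^{-L/256}\le n^{-7}.\qquad\square$$

**Theorem 3.1 (Sparse universal families).** *For every $m\ge n/\varepsilon$ there is an $(n,\varepsilon)$-universal family $\mathcal H\subset\mathcal F([m])$ of width at most $k:=\lceil2048\,\varepsilon^{-1}n\log n\rceil$ with*

$$|\mathcal H|\le\varepsilon mn\big(5n+\log(1/\varepsilon)\big)\le6n^2m .$$

**Proof.** Let $s:=\lceil\varepsilon m\rceil$, so that $n\le s\le2\varepsilon m$. Let $M:=\lfloor\varepsilon mn(5n+\log(1/\varepsilon))\rfloor$, and draw $H_1,\dots,H_M$ independently, as in Lemma 3.2. The hypothesis on $L$ holds because $s/m\ge\varepsilon$.

The unit sphere has a $1/(16n)$-net with at most $(1+32n)^n$ points. So it can be partitioned into at most $(33n)^n\le n^{7n}$ pieces of diameter at most $1/(8n)$. Call two frames of size $s$ equivalent if they have the same set $A$ and, for each $t\in A$, their $t$-th vectors lie in the same piece. The number $Q$ of classes is at most $(e/\varepsilon)^sn^{7ns}$. Using $2\log n>1$ and the choice of $M$, we get

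$$\log Q\le2\varepsilon m\big(2\log(e/\varepsilon)+7n\big)\log n<\frac{4M}n\log n .\tag{3.6}$$

Fix one representative of each class, and let $r:=\lceil M/n\rceil$. For a given representative, the probability that the conclusion of Lemma 3.2 fails for at least $r$ of the $H_j$ is at most

$$\binom Mrn^{-7r}\le(en^{-6})^r\le n^{-4M/n}.$$

By (3.6), there is an outcome in which this happens for no representative. Every frame is within $1/(8n)$ of its representative, vector by vector, so Lemma 3.1 applies. $\square$

**Corollary 3.1 (Universality with $n$ multipliers).** *For every $m\ge n/\varepsilon$ there is an $(n,\varepsilon)$-universal family of width at most $n$ with at most $h_n(\varepsilon)\,m$ members, where*

$$h_n(\varepsilon):=(\kappa\log n)^n\,\varepsilon^{1-n}\log(e/\varepsilon).$$

**Proof.** In the family of Theorem 3.1, replace each member with more than $n$ elements by all its subsets of cardinality $n$. By Helly's theorem in $\mathbb R^{n-1}$, an obstruction for the new family would be one for the old family. The number of members is at most $5n^2\varepsilon m\log(e/\varepsilon)\,(ek/n)^n$. $\square$

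So discarding an arbitrarily small fixed fraction of the constraints reduces the $\binom mn$ sets of Example 2.1 to linearly many. For countable programs we can let this fraction tend to zero and recover exact duality.

**Corollary 3.2 (Reverse strong duality with a sparse family).** *Let $\omega_m\to\infty$. There is a covering family $\mathcal H\subset\mathcal F(\mathbb N)$ of width at most $n$, with at most $m\omega_m$ members meeting $[m]$ for all large $m$, such that*

$$\min(\mathrm P)=\sup(\mathrm D_{\mathcal H})$$

*for every feasible program on $\mathbb R^n$ with $T=\mathbb N$ that satisfies the following conditions:*

(c) *$f$ is inf-compact;*

(d) *for every point violating some constraint, there are a neighborhood $U$ of it and a set $A\subset\mathbb N$ of positive natural density such that $f_t>0$ on $U$ for all $t\in A$.*

**Proof.** Let $I_j:=\{2^j,\dots,2^{j+1}-1\}$. Choose $\varepsilon_j\downarrow0$ so slowly that, for all $j\ge j_0$,

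$$2^j\ge n/\varepsilon_j\qquad\text{and}\qquad1+2h_n(\varepsilon_j)\le\min_{m\in I_j}\omega_m .$$

Let $\mathcal H$ consist of all singletons and, for each $j\ge j_0$, of an $(n,\varepsilon_j)$-universal family on $I_j$ given by Corollary 3.1. If $m\in I_j$ with $j\ge j_0$, at most $m+2^{j+1}h_n(\varepsilon_j)\le m\omega_m$ members meet $[m]$.

By (c), the program is regular and its infimum is attained. Let $\alpha<\min(\mathrm P)$. Finitely many neighborhoods from (d) cover the compact set $[f\le\alpha]$. For each of the corresponding sets $A$, the ratio $|A\cap I_j|/2^j$ has a positive limit. So, for large $j$, every point of $[f\le\alpha]$ violates more than $\varepsilon_j2^j$ of the constraints indexed by $I_j$. Universality on $I_j$ gives $\sup(\mathrm D_{\mathcal H})\ge\alpha$. We conclude by letting $\alpha\uparrow\min(\mathrm P)$ and using weak duality. $\square$

**Remark 3.1.** Condition (d) holds if $f_t=F(\tau_t,\cdot)$, where $F$ is jointly continuous and the sequence $(\tau_t)$ is equidistributed in a convex body. In contrast with [10, Corollaries 3.1–3.3], neither concavity in the index nor directedness of $\mathcal H$ is used.

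Lemma 3.2 also has a purely geometric consequence.

**Corollary 3.3 (First selection lemma).** *Let $p_1,\dots,p_m\in\mathbb R^{n-1}$, $m\ge n$, and assume that any $n$ of them are affinely independent. Then some point belongs to at least $(\kappa\log n)^{-n}\binom mn$ of the closed simplices spanned by $n$ of these points.*

**Proof.** Apply Lemma 2.3 to the vectors $\hat p_t$, obtaining a matrix $R$ and a frame $([m],u)$. The vector $R^{-1}\bar u$ is a positive multiple of $\hat z$ for some $z\in\operatorname{co}\{p_1,\dots,p_m\}$. If $H$ captures the frame, then $z\in\operatorname{co}\{p_t:t\in H\}$.

Let $k:=\lceil2048\,n\log n\rceil$, and suppose first that $m\ge k$. The random set of Lemma 3.2 can be enlarged to a uniformly distributed $k$-subset of $[m]$. So at least half of the $k$-subsets of the points have $z$ in their convex hull. By Carathéodory's theorem, each of these contains an $n$-subset with the same property. By double counting, $z$ lies in a fraction at least $\frac12\binom kn^{-1}$ of the simplices. If $m<k$, a single simplex already makes up that fraction. Finally, $\binom kn\le(ek/n)^n$. $\square$

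**Remark 3.2.** In dimension $d=n-1$ the fraction in Corollary 3.3 is $e^{-O(d\log\log d)}$. The lower bounds of Bárány [1] and Gromov [15], and all refinements known to us, are of the form $e^{-\Theta(d\log d)}$. The upper bound of Bukh, Matoušek and Nivasch [4] is $e^{-\Theta(d)}$. The gain comes from enclosing one point with $O(d\log d)$ random points. The estimate of [16] in terms of half-space depth gives $O(d^2)$ at a centerpoint.

## 4 Lower bounds for convex programs

We now show that the logarithm in Theorem 3.1 is necessary. Color the indices at random with $n$ colors. If the members of $\mathcal H$ are too small to collect all the colors, each member determines the face of $\Delta$ spanned by the colors it misses. The barycenters of these faces generate an obstruction, unless $\mathcal H$ is very large.

**Theorem 4.1 (Size against width).** *Let $\varepsilon<p\le1$ and $\eta:=(p-\varepsilon)/6$. There is $n_0=n_0(\varepsilon,p)$ such that, for $n\ge n_0$ and $m\ge e^n$, every $(n,\varepsilon)$-universal family $\mathcal H\subset\mathcal F([m])$ of width at most $k$ satisfies*

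$$k|\mathcal H|\ \ge\ \eta\,m\,\exp\Big(\eta\,n\,\big(1-\tfrac pn\big)^k\Big).$$

**Proof.** Put $q:=(1-p/n)^k$ and $D:=k|\mathcal H|/m$. If $qn\le1$, then (2.2) gives $D\ge1-\varepsilon\ge6\eta\ge\eta e^{\eta qn}$. So assume that $qn>1$, which implies $k\le p^{-1}n\log n$. Suppose that

$$D<\eta e^{\eta qn}.\tag{4.1}$$

In particular, $D\le e^{n/6}$. We shall construct an obstruction.

*The coloring.* Call an index *light* if it belongs to at most $D/\eta$ members of $\mathcal H$. Since $\sum_{H\in\mathcal H}|H|\le Dm$, at least $(1-\eta)m$ indices are light. Independently for each light index, give it the color $i\in[n]$ with probability $p/n$, and no color with probability $1-p$. The other indices get no color. Let $S_H\subset[n]$ be the set of colors that do not occur in $H$. For $S\subset[n]$, put

$$U_S:=\bigcup\{H\in\mathcal H:S_H\subset S\}.$$

Let $|S|\le(1-\eta)n$. The inclusion $S_H\subset S$ means that all colors outside $S$ occur in $H$. Each color occurs in $H$ with probability at most $1-q$, and the numbers of occurrences of the different colors are negatively associated [11]. Therefore

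$$\mathbb P(S_H\subset S)\le(1-q)^{\eta n}\le e^{-\eta qn}.$$

By (4.1), $\mathbb E|U_S|\le Dm\,e^{-\eta qn}\le\eta m$.

Changing the outcome at one light index changes $|U_S|$ by at most $kD/\eta$. The bounded differences inequality [2, Theorem 6.2] gives

$$\mathbb P(|U_S|>2\eta m)\le\exp\Big(-\frac{2\eta^4m}{k^2D^2}\Big)\le\exp\Big(-\frac{2\eta^4e^{2n/3}}{k^2}\Big).$$

By the same inequality, a given color is used fewer than $(1-2\eta)pm/n$ times with probability at most $\exp(-2\eta^2p^2m/n^2)$. There are at most $2^n$ sets $S$ and $n$ colors. So, for $n\ge n_0$, some coloring has both of the following properties:

(i) $|U_S|\le2\eta m$ whenever $|S|\le(1-\eta)n$;

(ii) every color is used at least $(1-2\eta)pm/n$ times.

*The obstruction.* Fix such a coloring. When $S_H\ne\emptyset$, let $x_H$ be the barycenter of the face of $\Delta$ spanned by the vertices indexed by $S_H$. Define

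$$C_t:=\begin{cases}\Delta,& t\in U_\emptyset,\\ \operatorname{co}\{x_H:t\in H\in\mathcal H\},&t\notin U_\emptyset.\end{cases}$$

In the second case all the points $x_H$ involved are defined. If $S_H=\emptyset$, then $H\subset U_\emptyset$ and $\bigcap_{t\in H}C_t=\Delta$. Otherwise this intersection contains $x_H$. Thus (a) holds.

To check (b), it suffices to consider a point $x\in\Delta$. Let $S:=\{i:x_i>0\}$. If $x\in C_t$ and $t\notin U_\emptyset$, then $S$ is the union of the sets $S_H$ over some non-empty collection of members $H$ containing $t$. It follows that $t\in U_S$, and that $t$ has no color belonging to $S$.

If $|S|\le(1-\eta)n$, then, since $U_\emptyset\subset U_S$, the point $x$ lies in $C_t$ only for $t\in U_S$. By (i), it lies outside at least $(1-2\eta)m>\varepsilon m$ of the sets.

If $|S|>(1-\eta)n$, then $x\notin C_t$ for every $t\notin U_\emptyset$ with a color in $S$. By (i) and (ii), the number of such indices is at least

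$$(1-\eta)(1-2\eta)pm-2\eta m\ge(p-5\eta)m>\varepsilon m .$$

So (b) holds, contradicting Proposition 2.1. $\square$

**Corollary 4.1 (The threshold for convex programs).** *Fix $\varepsilon$, and let $M(n,m,k)$ be the least cardinality of an $(n,\varepsilon)$-universal family in $\mathcal F([m])$ of width at most $k$, or $+\infty$ if there is none. Fix also $\lambda>0$ and $\beta,\gamma>0$ with $\beta+\gamma<1$. There is $c=c(\varepsilon,\lambda)>0$ such that, for all large $n$ and all $m\ge e^n$:*

(i) *$M(n,m,k)\le6n^2m$ if $k\ge2048\,\varepsilon^{-1}n\log n$;*

(ii) *$M(n,m,k)\ge m\exp(n^\gamma)$ if $k\le\beta\,\varepsilon^{-1}n\log n$;*

(iii) *$M(n,m,k)\ge m\,e^{cn}$ if $k\le\lambda\,\varepsilon^{-1}n$.*

**Proof.** Statement (i) is Theorem 3.1. For (ii), choose $p\in(\varepsilon,1]$ with $\beta p/\varepsilon<1-\gamma$. Then $n(1-p/n)^k\ge(1-o(1))\,n^{1-\beta p/\varepsilon}$, and Theorem 4.1 applies. For (iii), take $p=1$ and note that $(1-1/n)^k\ge e^{-2\lambda/\varepsilon}$. $\square$

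The dependence on $m$ and $\varepsilon$ in Corollary 3.1 is also optimal, for each fixed $n$.

**Proposition 4.1 (Lower bound with $n$ multipliers).** *Let $\varepsilon\le1/(4n)$, and let $m$ be large in terms of $n$ and $\varepsilon$. Every $(n,\varepsilon)$-universal family $\mathcal H\subset\mathcal F([m])$ of width at most $n$ satisfies*

$$|\mathcal H|\ge(2n)^{-n}\,\varepsilon^{1-n}\log\big(1/(2\varepsilon)\big)\,m .$$

**Proof.** Suppose that the inequality fails. Form $A_1,\dots,A_{n-1}\subset[m]$ by putting each index in each set independently with probability $2\varepsilon$. Call $H\in\mathcal H$ *full* if it meets all these sets. This is an increasing event of probability at most $\rho:=(2n\varepsilon)^{n-1}\le1/2$. Let $A_n$ be the set of indices lying in no full member.

If $t$ lies in $d_t$ members, Harris' inequality [2, Chapter 2] gives $\mathbb P(t\in A_n)\ge(1-\rho)^{d_t}\ge e^{-2\rho d_t}$. By convexity,

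$$\mathbb E|A_n|\ge m\,e^{-2\rho n|\mathcal H|/m}\ge2\varepsilon m .$$

Hence $|A_n|>\varepsilon m$ with probability at least $\varepsilon$. The other sets $A_i$ have more than $\varepsilon m$ elements with probability tending to $1$ as $m\to\infty$. So in some outcome all $n$ sets have more than $\varepsilon m$ elements.

No member of $\mathcal H$ meets all of $A_1,\dots,A_n$. Put $C_t:=\{x\in\Delta:x_i=0\text{ whenever }t\in A_i\}$. If $H$ misses $A_i$, the $i$-th vertex of $\Delta$ lies in $\bigcap_{t\in H}C_t$. If $x\in\Delta$ has $x_i>0$, then $x\notin C_t$ for all $t\in A_i$. So $(C_t)$ is an obstruction, a contradiction. $\square$

## 5 Universal families for linear programs

We turn to the data

$$f(x)=\langle c^*,x\rangle,\qquad f_t(x)=\langle a^*_t,x\rangle-b_t,\quad t\in[m].$$

Below, $\operatorname{Bin}(k,p)$ denotes a binomial random variable.

**Lemma 5.1 (Kalai [18], Eckhoff [12]).** *Let $k\ge n$, and let the convex sets $C_1,\dots,C_m\subset\mathbb R^{n-1}$ satisfy* (b). *If $t_1,\dots,t_k$ are independent and uniform in $[m]$, then*

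$$\mathbb P\Big(\bigcap_iC_{t_i}=\emptyset\Big)\ge\mathbb P\big(\operatorname{Bin}(k,\varepsilon)\ge n\big).$$

**Proof.** The cited theorem states that if no point lies in more than $d+r$ of $\ell$ convex sets in $\mathbb R^d$, then at most $\sum_{i=0}^d\binom{\ell-r}i\binom r{k-i}$ subfamilies of cardinality $k$ have a common point. Repeat each $C_t$ exactly $j$ times, and take $d=n-1$, $\ell=jm$ and $r=\lfloor(1-\varepsilon)\ell\rfloor$. Divide by $\binom\ell k$ and let $j\to\infty$. $\square$

**Theorem 5.1 (The threshold for linear programs).**

(i) *For every $m\ge n$ there is a linearly $(n,\varepsilon)$-universal family in $\mathcal F([m])$ of width at most $\lceil n/\varepsilon\rceil$ with at most $\kappa n^2m\log m$ members.*

(ii) *Fix $\varepsilon<1/2$ and $0<\beta<1$. There is $c>0$ such that, for all large $n$ and all $m\ge n^2$, every linearly $(n,\varepsilon)$-universal family in $\mathcal F([m])$ of width at most $\beta n/\varepsilon$ has at least $m\,e^{cn}$ members.*

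**Proof.** (i) Given a feasible linear program and a real number $\alpha<\inf(\mathrm P_m^\varepsilon)$, let $\mathcal I$ be the family of all $H\in\mathcal F([m])$ for which the system

$$\{\langle c^*,x\rangle\le\alpha;\ \langle a_t^*,x\rangle\le b_t,\ t\in H\}$$

is inconsistent. By (2.1), it suffices to find a family that meets every $\mathcal I$ arising in this way.

Let $k:=\lceil n/\varepsilon\rceil$. A median of $\operatorname{Bin}(k,\varepsilon)$ is at least $\lfloor k\varepsilon\rfloor\ge n$ [17]. By Lemmas 2.1 and 5.1, the set formed by $k$ independent uniform indices belongs to a given $\mathcal I$ with probability at least $1/2$.

By Farkas' lemma, $H\in\mathcal I$ if and only if $(0_n,-1)\in\operatorname{cone}\{(c^*,\alpha);\ (a_t^*,b_t),\ t\in H\}$. By Carathéodory's theorem and Cramer's rule, $\mathcal I$ is therefore determined by the signs of the minors of the matrix with rows $(0_n,-1)$, $(c^*,\alpha)$ and $(a_t^*,b_t)$, $t\in[m]$.

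These minors are at most $J:=(m+n+3)^{n+1}$ polynomials of degree at most $n+1$ in $\ell:=(m+1)(n+1)$ variables. They have at most $(50(n+1)J/\ell)^\ell$ sign patterns [21, Theorem 6.2.1]. So the number of families $\mathcal I$ is less than $2^M$ for some integer $M\le\kappa n^2m\log m$. With positive probability, $M$ independent random sets as above include a member of each $\mathcal I$.

(ii) Choose $p\in(\varepsilon,1/2)$ with $\beta p<\varepsilon$, and put $\eta:=(p-\varepsilon)/3$ and $k:=\lfloor\beta n/\varepsilon\rfloor$. Since $kp\le(\beta p/\varepsilon)n$, Chernoff's bound gives $c>0$ with $\mathbb P(\operatorname{Bin}(k,p)\ge n-1)\le e^{-2cn}$ for large $n$. Let $\mathcal H$ have width at most $k$ and fewer than $me^{cn}$ members.

Choose $g_1,\dots,g_m\in\mathbb R^{n-1}$ independently, each being a standard Gaussian vector with probability $2p$ and zero otherwise. Call $H\in\mathcal H$ *enclosing* if $0\in\operatorname{co}\{g_t:t\in H,\ g_t\ne0\}$. By Wendel's theorem [24], the convex hull of $j\ge1$ independent standard Gaussian vectors in $\mathbb R^{n-1}$ contains the origin with probability $\mathbb P(\operatorname{Bin}(j-1,\frac12)\ge n-1)$. Hence $H$ is enclosing with probability at most $\mathbb P(\operatorname{Bin}(k,p)\ge n-1)$. The expected number of indices lying in enclosing members is thus at most $kme^{-cn}$. For large $n$, this number is at most $\eta m$ with probability greater than $1/2$.

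The sets $\{g\ne0:\langle g,y\rangle\le0\}$, $y\in\mathbb R^{n-1}$, have probability at least $p$ and form a class of VC dimension at most $n$. The expected maximal deviation of their empirical frequencies is at most $\kappa\sqrt{n/m}$ [2, Chapter 13]. So, for large $n$, with probability greater than $1/2$ each of them contains $g_t$ for at least $(p-\eta)m$ indices.

Fix an outcome with both properties. Let $A$ be the set of indices $t$ with $g_t\ne0$ that lie in no enclosing member. Consider the linear program in $(y,\xi)\in\mathbb R^{n-1}\times\mathbb R$

$$\inf\,(-\xi)\quad\text{s.t.}\quad\xi-\langle g_t,y\rangle\le0,\ t\in A,$$

with $f_t:=0$ for $t\notin A$. The origin is feasible. Every point with $\xi>0$ violates at least $(p-2\eta)m>\varepsilon m$ constraints, so $\inf(\mathrm P_m^\varepsilon)=0$.

On the other hand, $0\notin\operatorname{co}\{g_t:t\in H\cap A\}$ for every $H\in\mathcal H$. So some $y$ satisfies $\langle g_t,y\rangle\ge1$ for all $t\in H\cap A$, and $\inf(\mathrm P_H)=-\infty$. Hence $\sup(\mathrm D_{\mathcal H})=-\infty$, and $\mathcal H$ is not linearly universal. $\square$

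**Example 5.1.** Fix $\varepsilon$, let $m=\lceil e^n\rceil$, and allow $\lceil n/\varepsilon\rceil$ multipliers. For any single regular program, linear or not, one random set of indices satisfies (1.1) with probability at least $1/2$. By Theorem 5.1, $O(n^3m)$ sets serve all feasible linear programs at once. By Corollary 4.1, at least $e^{cn}m$ sets are needed to serve all regular convex programs.

**Remark 5.1.** Corollary 4.1 locates the convex threshold only up to an absolute constant, between $1$ and $2048$ times $\varepsilon^{-1}n\log n$. The upper constant has not been optimized, and we do not know whether the lower one is sharp. The families of Theorems 3.1 and 5.1 are obtained by random choice, and we have no explicit construction of comparable size.
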